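# Exact Pivots and a Single Iterated Logarithm for Samples of Random Size

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a bandit experiment or along a Markov chain, the number of observations of each unknown distribution depends on the observations themselves. We show that index policies and Markov chains nevertheless admit, at every finite time, independent uniform pivots, one for each arm or free parameter. This gives confidence sets with exact coverage after an index policy, and it shows that ordinary binomial intervals are valid for the transition probabilities of every finite chain. We also prove time-uniform Kullback–Leibler bounds in which the term $\log\log n$ is paid once instead of once per parameter. They are two-sided for Markov chains, and they control overestimation for monotone policies.

## I. Introduction

Confidence bounds for samples of random size are usually designed to resist every sampling rule. The two examples that motivated Garivier's bounds [1] have much more structure, and this paper shows how to use it.

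### A. Motivating Examples

*1) Bandit Problems:* An *index policy* computes a score for each arm from the rewards of that arm, and draws the arm with the best score. Examples are the greedy and Gittins rules, lil'UCB, and the fixed-horizon versions of UCB, KL-UCB and MOSS.

After a bandit experiment, empirical means are typically biased downwards [4], [5], and they need not be asymptotically normal [6]. Available remedies include reweighted estimators [7] and limit theorems specific to UCB [8], which are asymptotic, and conditional inference in batched experiments [9].

*2) Markov Sources:* The number of visits of a Markov chain to a state depends on the transitions observed from that state. For a fixed ergodic chain, the transition counts behave asymptotically like independent multinomial samples [10].

Finite-sample statements are much weaker. They involve mixing parameters [11] or a typicality event [12], or they lose $\log\log n$ [13] or $\log n$ [14] for each state. No such loss occurs for independent observations [15].

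### B. Self-Normalized Process

For one sequence with mean $\mu$ and rate function $I$, the peeling argument of [1] gives
$$P\big(\exists t\le n:\ t\,I(\bar X_t;\mu)\ge\delta\big)\le 2e\lceil\delta\log n\rceil e^{-\delta}.\tag{1}$$
For the sum of $K$ one-sided statistics of this type, Magureanu, Combes and Proutiere [2] peel each sample size and obtain the bound
$$e\,\lceil\delta\log n\rceil^{K}\,(e\delta/K)^K e^{-\delta}.\tag{2}$$
The method of mixtures improves the constants [3], but the threshold still contains a term of order $K\log\log n$. For arbitrary sampling rules this term is necessary.

We show that $\lceil\delta\log n\rceil^{K}$ can be replaced by $K\lceil\delta\log n\rceil$ for the upper deviations under monotone policies, and likewise for all deviations of Markov sources.

### C. Exact Confidence Bounds

At a fixed time, inequalities can be replaced by identities. In both examples, the randomness attached to an arm or a state acts through a monotone sequence, and the law of the counts depends only on the one-dimensional marginals of these sequences. Each sequence may thus be replaced by its quantile curve, driven by a single uniform variable. These variables are the pivots.

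Several ingredients are classical. Describing an index policy by running minima is standard in the theory of Gittins indices [16]. For one sample and a fixed boundary, our pivot is the stage-wise $p$-value of sequential analysis [17]. Lemma 1 is the last-exit argument behind the BEST theorem [18] and Whittle's formula [19]. To our knowledge, the four theorems below are new.

Section II gives the pivots (Theorems 1 and 2) and the time-uniform bounds (Theorem 3). It also shows that fixed-sample lower confidence bounds remain valid after monotone policies (Theorem 4). Section III derives confidence regions.

## II. Pivots and Self-Normalized Deviation Inequalities

Consider $K\ge2$ independent arms. Arm $a$ holds rewards $X_{a,1},X_{a,2},\dots$ and an independent private seed $\xi_a$. After $s\ge1$ draws, its index is the real number
$$g_a(s)=G_{a,s}(X_{a,1},\dots,X_{a,s},\xi_a).$$
The policy draws each arm once, and then always draws the arm with the largest current index, ties going to the smallest label. The functions $G_{a,s}$ may depend on a horizon chosen in advance, but not on the current time.

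Let $N_a(t)$ be the number of draws of arm $a$ up to time $t$. Put $M_a(s)=\min_{1\le i\le s}g_a(i)$, with $M_a(0)=+\infty$, and
$$\Psi_a(s,c,y)=P\big(M_a(s-1)<c\ \text{ or }\ g_a(s)<y\big).$$
This function depends only on the law of arm $a$.

**Theorem 1.** *Assume that every $g_a(s)$ has an atomless law. Fix $n\ge K$, and write $N_a=N_a(n)$ and $\ell=\max_a M_a(N_a)$. Then the variables*
$$U_a=\Psi_a\big(N_a,\ \ell,\ M_a(N_a)\big),\qquad 1\le a\le K,$$
*are independent and uniform on $[0,1]$.*

For finitely valued indices, the assumption is met by adding a small continuous private noise, which only breaks ties. The rewards within an arm need not be independent.

Consider next a *source* with finitely many states and symbols. From state $W_t$ it emits a symbol $Y_{t+1}$ with law $P(\cdot|W_t)$, and $W_{t+1}$ is a fixed function of $(W_t,Y_{t+1})$. The law of $W_0$ is arbitrary, and irreducibility is not assumed. Markov chains of any order are of this form, and so are context trees in which a context and the next symbol determine the next context.

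For each state $w$, list the symbols $y_1,\dots,y_m$ of positive probability. For $r<m$, define a *coin* $i=(w,r)$ with bias
$$p_i=P(y_r|w)\Big/\sum_{r'\ge r}P(y_{r'}|w)\in(0,1).$$
Let $N_i(t)$ count the emissions from $w$ of a symbol in $\{y_r,\dots,y_m\}$ up to time $t$, and let $S_i(t)$ count those of $y_r$. The number $d$ of coins is the number of free parameters. Write $B_{N,p}$ for the binomial distribution function.

**Theorem 2.** *For every source and every $n$, there are, on an enlarged probability space, independent uniform variables $U_1,\dots,U_d$ such that, with $N_i=N_i(n)$ and $S_i=S_i(n)$,*
$$B_{N_i,p_i}(S_i-1)\le U_i\le B_{N_i,p_i}(S_i),\qquad 1\le i\le d.$$

This is the same representation as for independent binomial samples of deterministic sizes, although here the $N_i$ depend on the $U_i$.

### A. Proof of Theorem 1

Let $\tau_b(c)=\inf\{s\ge1:g_b(s)<c\}$ and $H_b(s,c)=P(M_b(s)<c)$. The function $H_b$ is continuous in $c$. Almost surely, indices of different arms are never tied.

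For a vector $\mathbf n$ of positive integers with sum $n$, let $E_{\mathbf n,a}$ be the event that the counts at time $n$ are $\mathbf n$ and that arm $a$ is drawn next. We claim that, with $c=M_a(n_a)$,
$$E_{\mathbf n,a}=\{\tau_b(c)=n_b\ \text{ for all } b\ne a\}.\tag{3}$$

Suppose that $E_{\mathbf n,a}$ holds. For $1\le s<n_b$, arm $b$ was selected at count $s$ while arm $a$ had a count at most $n_a$. Hence $g_b(s)>c$. When arm $a$ is selected with index $c$, arm $b$ has a count $s\le n_b$ such that $g_b(s)<c$. This count must be $n_b$, so $\tau_b(c)=n_b$.

Conversely, suppose that the right-hand side holds. While arm $a$ has a count at most $n_a$, its index is at least $c$, so no arm $b$ can be selected at count $n_b$. Arm $a$ is therefore eventually selected at count $n_a$. By the first part, the counts at that moment are $\mathbf n$. This proves (3).

On $E_{\mathbf n,a}$ we have $\ell=c$ and $U_a=H_a(n_a,c)$, while $U_b=\Psi_b(n_b,c,g_b(n_b))$ for $b\neq a$. For $y\le c$,
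$$\Psi_b(s,c,y)=H_b(s-1,c)+P\big(\tau_b(c)=s,\ g_b(s)<y\big).$$
By the probability integral transform, for every bounded measurable $h$ and every fixed $c$,
$$E\big[h(\Psi_b(s,c,g_b(s)));\ \tau_b(c)=s\big]=\int_{H_b(s-1,c)}^{H_b(s,c)}h(u)\,du.$$
Condition on arm $a$, and use (3) and the independence of the arms:
$$E\prod_a h_a(U_a)=\sum_{\mathbf n,a}\int h_a(H_a(n_a,c))\prod_{b\ne a}\left[\int_{H_b(n_b-1,c)}^{H_b(n_b,c)}h_b(u)\,du\right]H_a(n_a,dc).$$
Thus the law of $(U_1,\dots,U_K)$ depends on the model only through the functions $H_a$.

Now take independent uniform variables $V_a$, and run the policy with indices
$$\tilde g_a(s)=\inf\{c:H_a(s,c)\ge V_a\}.$$
These indices are nonincreasing in $s$, and $\tilde g_a(s)$ has the law of $M_a(s)$. The new model therefore has atomless indices and the same functions $H_a$. In this model,
$$\tilde\Psi_a(s,c,y)=\max\{H_a(s-1,c),H_a(s,y)\}.$$
By continuity, $H_a(s,\tilde g_a(s))=V_a$ for every $s\ge1$. By (3), its level satisfies $\tilde\ell\le\tilde M_a(\tilde N_a-1)$ for every arm, so that $H_a(\tilde N_a-1,\tilde\ell)\le V_a$. Its pivots are thus exactly $V_1,\dots,V_K$. ∎

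### B. Proof of Theorem 2

We may condition on $W_0$. Build a directed multigraph whose vertices are the states and the coins.

- A state has one outgoing edge. It leads to the first coin of that state, or to the next state if only one symbol is possible.
- Edge 1 of the coin $(w,r)$ leads to the state that follows the emission of $y_r$.
- Edge 0 leads to the coin $(w,r+1)$ or, if $r=m-1$, to the state that follows the emission of $y_m$.

Give each vertex an infinite *stack* of outgoing edges. A walk starts at $W_0$ and, at each visit to a vertex, follows the first unused edge of its stack. With independent Bernoulli($p_i$) stacks at the coins, this walk generates the source.

The *signature* of a finite word consists of its letter counts and its last letter, if it has one.

**Lemma 1.** *Let $\omega$ be a finite walk from $W_0$, and let $u_v$ be the word of edges by which it leaves $v$. Suppose that the stack of each vertex $v$ has a prefix with the signature of $u_v$. Then, after $|\omega|$ steps, the walk driven by the stacks has used exactly these prefixes.*

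*Proof.* Let $z$ be the endpoint of $\omega$. Run the stack walk until it stands at a vertex $v$ whose prefix is exhausted. It has then visited $v$ exactly $|u_v|+1$ times, and has used no edge more often than $\omega$. Since $\omega$ visits $v$ exactly $|u_v|+\mathbb 1\{v=z\}$ times, $v=z$.

The two walks have the same endpoints, so the unused edges of the prefixes have equal in-degree and out-degree at every vertex. Let $R$ be the set of vertices whose prefix is not exhausted; then $z\notin R$. For $v\in R$, the last edge of the prefix is unused, so by the degree property it leads into $R$.

If $R$ is nonempty, consider the last step of $\omega$ that leaves a vertex $v\in R$. This step is the last letter of $u_v$, so it leads into $R$. As $z\notin R$, the walk $\omega$ must take a further step from $R$, a contradiction. ∎

Consider a family of signatures that can occur after $n$ symbols. By Lemma 1, it does occur if and only if each stack has a prefix with the prescribed signature. For any independent stacks, its probability is therefore the product of the probabilities of these separate events.

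For one coin, let $F_s$ be the number of zeros before the $s$-th one, with $F_0=0$. The stack has a prefix with $s$ ones and $f$ zeros, ending with a one, if and only if $F_s=f$. It has such a prefix ending with a zero if and only if $F_s<f\le F_{s+1}$, an event of probability $P(F_s<f)-P(F_{s+1}<f)$. Both probabilities depend only on the marginal laws of the $F_s$.

We may therefore replace each stack by the word defined by the nondecreasing sequence
$$\tilde F_s=\min\{f:P(F_s\le f)\ge V_i\},$$
where the $V_i$ are independent and uniform. This does not change the law of $(N_i,S_i)_{i\le d}$.

A prefix of the new word with $s$ ones and $f$ zeros satisfies $\tilde F_s\le f\le\tilde F_{s+1}$, that is,
$$P(F_{s+1}\le f-1)<V_i\le P(F_s\le f).$$
The two sides equal $1-B_{s+f,p_i}(s)$ and $1-B_{s+f,p_i}(s-1)$. So $U_i=1-V_i$ has the required property in the new model. In the original model, draw $(U_i)_i$ from its conditional law given the counts. ∎

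### C. Time-Uniform Form

Call a policy *monotone* in either of the following cases:

- It is an index policy, and each $G_{a,s}$ is nondecreasing in every reward.
- There are two arms, each decision is a function of the two observed reward sequences and of an independent seed, and raising a reward can only move the decision towards its arm.

The second case includes two-armed anytime UCB, $\varepsilon$-greedy, and Thompson sampling with independent priors in a one-parameter exponential family.

Assume from now on that the rewards of each arm are i.i.d. Suppose that $\log Ee^{\lambda X_{a,1}}\le\phi_a(\lambda)$ for $\lambda\ge0$, where $\phi_a$ is convex, finite near $0$, and $\phi_a(0)=0$. With $\bar X_a(t)$ the empirical mean of arm $a$ at time $t\ge K$, put
$$I_a(x)=\sup_{\lambda\ge0}\{\lambda x-\phi_a(\lambda)\},\qquad L_a(t)=N_a(t)\,I_a(\bar X_a(t)).$$
This statistic measures overestimation only.

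For a source, let $N_w(t)$ be the number of emissions from $w$, and $\hat P_t(\cdot|w)$ their empirical law. With $\mathrm{kl}$ the binary relative entropy, the chain rule gives
$$L(t):=\sum_w N_w(t)\,\mathrm{KL}\big(\hat P_t(\cdot|w);P(\cdot|w)\big)=\sum_{i=1}^d N_i(t)\,\mathrm{kl}\!\left(\frac{S_i(t)}{N_i(t)},p_i\right).$$

**Theorem 3.** *For every monotone policy, $n\ge K$ and $\delta>K$,*
$$P\Big(\exists t\le n:\sum_aL_a(t)\ge\delta\Big)\le eK\lceil\delta\log n\rceil\Big(\frac{e\delta}{K}\Big)^Ke^{-\delta}.\tag{4}$$
*For every source with $d\ge1$, $n\ge2$ and $\delta>d$,*
$$P\big(\exists t\le n:L(t)\ge\delta\big)\le ed\,\lceil\delta\log n\rceil\Big(\frac{2e\delta}{d}\Big)^de^{-\delta}.\tag{5}$$

As in [2], the proof peels every count and changes the measure in each cell of the resulting grid. The new step is to couple these changes of measure, so that the contributing cells are totally ordered.

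**Lemma 2.** *Consider two runs of a monotone policy with the same seeds and with rewards $x$ and $x'$. Suppose that they reach the counts $\mathbf n$ and $\mathbf n'$, possibly at different times. There are no arms $a,b$ such that*
$$n_a<n_a',\qquad n_b>n_b',\qquad x_{a,i}\ge x'_{a,i}\ \ (i\le n_a),\qquad x_{b,i}\le x'_{b,i}\ \ (i\le n'_b).$$

*Proof.* Follow the runs until they reach $\mathbf n$ and $\mathbf n'$, recording only the draws of $a$ and $b$. This gives two lattice paths from $(1,1)$. At a common point, if the second path next draws $a$, monotonicity prevents the first from next drawing $b$.

By induction, after equally many steps the first path has at least as many draws of $a$ as the second, and at most as many draws of $b$. Apply this at the end of the shorter path. It gives $n_b\le n_b'$ if the first path is the shorter one, and $n_a\ge n_a'$ otherwise. ∎

*Proof of (4).* Put $\rho=1-1/\delta$, $t_j=\rho^{-j}$ and $D=\lceil\delta\log n\rceil$. The slices $J_1=[1,t_1]$ and $J_j=(t_{j-1},t_j]$, $2\le j\le D$, cover $[1,n]$. We first show that, for all $\delta_1,\dots,\delta_K\ge0$,
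$$P\big(\exists t\le n:\ \forall a,\ L_a(t)\ge\delta_a\big)\le KD\,e^{-\rho\sum_a\delta_a}.\tag{6}$$

It suffices to prove (6) when the supremum defining $I_a$ runs over $\{0\}\cup\Lambda_a$, where $\Lambda_a$ is a nonempty finite set of positive points of the domain of $\phi_a$. Indeed, one can apply that case to the $(1-\epsilon)\delta_a$, let $\Lambda_a$ increase to a dense subset of the domain, and let $\epsilon\to0$.

For $u>0$, let $\lambda_a(u)$ minimize $(\phi_a(\lambda)+u)/\lambda$ over $\Lambda_a$, and let $\lambda_a(0)=0$. Then
$$I_a(x)\ge u\quad\Longrightarrow\quad\lambda_a(u)x-\phi_a(\lambda_a(u))\ge u.$$
Moreover $\lambda_a$ is nondecreasing, because the minimized expression is affine in $u$ with slope $1/\lambda$.

A *cell* $\mathbf j\in\{1,\dots,D\}^K$ stands for the product $\prod_aJ_{j_a}$. Let $Q_{\mathbf j}$ be the law under which the rewards of each arm $a$ are exponentially tilted with parameter $\lambda_a(\delta_a/t_{j_a})$.

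If the counts at time $t$ lie in $\mathbf j$ and $L_a(t)\ge\delta_a$ for all $a$, then the likelihood ratio $dQ_{\mathbf j}/dP$ of the history is at least $\exp(\rho\sum_a\delta_a)$. Change the measure at the first such time, and sum over the cells. The left-hand side of (6) is at most
$$e^{-\rho\sum_a\delta_a}\sum_{\mathbf j}Q_{\mathbf j}(\text{the counts visit }\mathbf j\text{ by time }n).\tag{7}$$

Tilted laws increase stochastically with their parameter. Realize all the $Q_{\mathbf j}$ on one space, using the same seeds and applying quantile functions to the same uniform variables. The rewards of arm $a$ are then nonincreasing functions of $j_a$.

Call $\mathbf j$ *self-consistent* if the run associated with $Q_{\mathbf j}$ visits $\mathbf j$ by time $n$. The sum in (7) is the expected number of self-consistent cells. By Lemma 2, two such cells cannot satisfy $j_a<j_a'$ and $j_b>j_b'$. They therefore form a chain for the coordinatewise order, and there are at most $KD$ of them. This proves (6).

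We conclude as in [2]. Let $T$ be the first time at which $\sum_aL_a\ge\delta$, and let $\gamma\in(0,1)$. For $v\ge0$ we have $e^{\gamma v}=\int_{[0,v]}dm$, where $m$ is the unit mass at $0$ plus the measure $\gamma e^{\gamma y}dy$. Also $\int e^{-y}m(dy)=1/(1-\gamma)$. Integrating (6), with $\delta_a=y_a/\rho$, against $m^{\otimes K}$ gives
$$e^{\gamma(\delta-1)}P(T\le n)\le E\big[e^{\gamma\rho\sum_aL_a(T)};\,T\le n\big]\le KD(1-\gamma)^{-K}.$$
The choice $\gamma=1-K/\delta$ yields (4). ∎

*Proof of (5).* Fix $W_0$, thresholds $\delta_i\ge0$, and a direction of deviation for each coin. After exchanging the labels 0 and 1 where needed, all directions are upward. We prove the analogue of (6), with $d$ in place of $K$. A union bound over the $2^d$ directions and the last step above then give (5).

Coins with $\delta_i=0$ are neither tilted nor sliced. For the other coins, we slice the number of ones $S_i$ rather than the number of tosses.

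The function $q\mapsto\mathrm{kl}(q,p_i)/q$ increases on $[p_i,1]$. Let $q_{i,j}$ be the point at which it equals $\delta_i/t_j$, or $1$ if there is no such point. Then $q_{i,j}$ is nonincreasing in $j$.

Suppose that $S_i\in J_j$, $S_i/N_i>p_i$ and $N_i\,\mathrm{kl}(S_i/N_i,p_i)\ge\delta_i$. Then the point $q=q_{i,j}$ exists and $S_i/N_i\ge q$. With the convention $0\log0=0$, it follows that
$$S_i\log\frac q{p_i}+(N_i-S_i)\log\frac{1-q}{1-p_i}\ \ge\ S_i\,\frac{\mathrm{kl}(q,p_i)}q\ \ge\ \rho\delta_i.$$
Hence (7) holds, where $Q_{\mathbf j}$ gives bias $q_{i,j_i}$ to coin $i$. Couple the stacks monotonically as before. It remains to show that self-consistent cells form a chain.

Let $\mathbf j$ and $\mathbf j'$ be self-consistent, and let $u_i$ and $u_i'$ be the words read at coin $i$ when the two runs visit their cells. Suppose that $j_i<j_i'$, and let $s$ be the number of ones in $u_i$. Then $u_i'$ contains an $(s+1)$-th one. The first stack dominates the second, so the part of $u_i'$ before that letter contains at least as many zeros as $u_i$. We can thus rearrange $u_i'$, keeping its last letter fixed, into a word that begins with $u_i$.

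The case $j_i>j_i'$ is symmetric. At every other vertex the two stacks coincide. Consequently, a single family of stacks has prefixes with the signatures of both runs. By Lemma 1, its walk passes through both families of counts. These are therefore ordered, and so are $\mathbf j$ and $\mathbf j'$. ∎

### D. Improvements and Variants

At a fixed time, monotone policies cost nothing at all on the side of overestimation. Let $\pi_a$ be the ordinary one-sided $p$-value of arm $a$ at time $n$. It is the value of $P(X_{a,1}+\dots+X_{a,s}\ge x)$ at the observed sample size $s$ and the observed sum $x$.

**Theorem 4.** *For every monotone policy, $n\ge K$ and $\delta_1,\dots,\delta_K\ge0$,*
$$P\big(\forall a,\ L_a(n)\ge\delta_a\big)\le e^{-\sum_a\delta_a}.$$
*If the reward laws have log-concave densities on $\mathbb R$ or on $\mathbb Z$, then for all $\alpha_1,\dots,\alpha_K\in(0,1]$,*
$$P\big(\forall a,\ \pi_a\le\alpha_a\big)\le\prod_a\alpha_a.$$

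*Proof.* For the first claim, repeat the proof of (6) with $J_j=\{j\}$, $t_j=j$ and $\rho=1$. Only cells whose coordinates sum to $n$ are needed, and a chain contains at most one of them.

For the second claim, fix an arm and drop its label. Let $\Sigma_s=X_1+\dots+X_s$, and let $\psi_s(\Sigma_s)$ be the randomized upper-tail test of exact size $\alpha$. Let $R_s$ be the law of $(X_1,\dots,X_s)$ reweighted by $\psi_s(\Sigma_s)/\alpha$.

Efron's theorem [20] states that, for independent log-concave variables and any bounded coordinatewise nondecreasing $h$, the function $\bar h(x)=E[h(X_1,\dots,X_s)\mid\Sigma_s=x]$ is nondecreasing. Since both tests have size $\alpha$, the Neyman–Pearson argument gives
$$E[h\,\psi_{s+1}(\Sigma_{s+1})]=E[\bar h(\Sigma_s)\psi_{s+1}(\Sigma_{s+1})]\le E[\bar h(\Sigma_s)\psi_s(\Sigma_s)]=E[h\,\psi_s(\Sigma_s)].$$
So $R_s$ stochastically dominates the first $s$ coordinates of $R_{s+1}$. By Strassen's theorem [21], stochastic domination can be realized by a coordinatewise ordered coupling. Gluing these couplings gives vectors $X^{(s)}\sim R_s$ with $X^{(s)}_i\ge X^{(s+1)}_i$ for $i\le s$.

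Do this independently for each arm. Since $\pi_a\le\alpha_a$ forces the corresponding test to reject, the probability to be bounded is at most
$$\prod_a\alpha_a\ \sum_{\mathbf n}P\big(\text{the run with rewards }(X_a^{(n_a)})_a\text{ has counts }\mathbf n\text{ at time }n\big).$$
The events in this sum are disjoint by Lemma 2. ∎

The horizon can be removed from Theorem 3. Since $(e\delta/d)^d\le\gamma^{-d}e^{\gamma\delta}$ for all $\gamma>0$, the bound (5) is at most $c_\epsilon^d\log(n)\,e^{-\delta/(1+\epsilon/2)}$, where $c_\epsilon$ depends only on $\epsilon>0$. Apply it with $n=\lfloor\exp(e^m)\rfloor$ and risk $\alpha/(m(m+1))$ for each $m\ge1$. With probability at least $1-\alpha$,
$$\forall t\ge3,\qquad L(t)\le(1+\epsilon)\Big(\log\log t+\log\frac1\alpha\Big)+C_\epsilon d,\tag{8}$$
where $C_\epsilon$ depends only on $\epsilon$. The same holds for $\sum_aL_a(t)$, with $K$ in place of $d$. By the law of the iterated logarithm, the coefficient of $\log\log t$ cannot be smaller than 1.

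Two examples show the limits of these results. Both use standard Gaussian arms.

*The bound (4) has no analogue for underestimation.* Take the index $\bar X_a+\beta/\sqrt{N_a}$, with $\beta^2=2(1-\epsilon)\log\log n$. An arm with a negative index is not drawn while another has a nonnegative index, so the counts pass through $(\tau_a(0))_a$. By the Darling–Erdős theorem [22], this happens before time $n$ with probability tending to 1. At that moment, $\sum_aN_a\bar X_a^2/2\ge K(1-\epsilon)\log\log n$. Changing signs shows that monotonicity is needed in (4).

*With three arms, arbitrary dependence of the indices on time cannot be allowed.* Group the rounds after initialization in pairs, and fix a large $z$.

- In the first round of each pair, arm 1 has index $Z_1=\sqrt{N_1}\bar X_1$ and arm 3 has index $z$.
- In the second round of the $m$-th pair, arm 3 has index $z-2$. Arm 1 has index $z$ if $N_1\le m$, and $z-2$ otherwise.
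- Arm 2 has index $z-1$ until its second draw, and $+\infty$ afterwards.

All these indices are monotone in the rewards. Yet arm 1 is abandoned one draw after $Z_1$ first exceeds $z$, so the conclusion of Theorem 4 fails for large $n$. We make no claim about anytime UCB or Thompson sampling with more than two arms.

## III. Application to Estimation

Write $\Phi$ for the standard normal distribution function, and $z_\alpha=\Phi^{-1}(1-\alpha)$.

### A. One-Parameter Exponential Models and Bounded Variables

Suppose that arm $a$ has parameter $\theta_a$ in a canonical exponential family, and that the policy is as in Theorem 1. Let $U_a(\theta)$ be the pivot computed under the candidate value $\theta$. The set
$$C_a=\{\theta:\ \alpha/2\le U_a(\theta)\le1-\alpha/2\}$$
contains $\theta_a$ with probability exactly $1-\alpha$, for every $n$ and whatever the other arms. These coverage events are independent. Moreover, $\sum_a\Phi^{-1}(U_a(\theta_a))^2$ has exactly the law $\chi^2_K$.

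For monotone indices, $U_a(\theta)$ is nonincreasing, so $C_a$ is an interval. If the index depends on the rewards only through their sum, $U_a(\theta)$ is a boundary-crossing probability for a single random walk.

For UCB, these intervals have asymptotically the fixed-sample width. Take $\mathcal N(\mu,1)$ rewards and the index $\bar X_s+\beta/\sqrt s$, where $\beta^2/\log\log n\to\infty$. With $Z_i=\sqrt i(\bar X_i-\mu)$ and $z=\sqrt s(c-\mu)-\beta$,
$$H(s,c)=P\Big(\exists i\le s:\ Z_i<z\sqrt{i/s}-\beta\big(1-\sqrt{i/s}\big)\Big)\ge\Phi(z).$$

Fix $z$ and $\epsilon\in(0,1)$. A crossing at $i\le(1-\epsilon)s$ requires $Z_i<|z|-\beta\epsilon/2$, which has vanishing probability by (1). By Kolmogorov's inequality, a later crossing has probability at most $\Phi(z+|z|\epsilon+\epsilon^{1/3})+\epsilon^{1/3}$. Hence $H(s,c)-\Phi(z)\to0$, uniformly in $s\le n$ and, by monotonicity, in $z$.

Now $H(N_a-1,\ell)\le U_a\le H(N_a,\ell)$. For every arm such that $N_a/\beta\to\infty$, the endpoints of $C_a$ are therefore
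$$\ell-\frac{\beta}{\sqrt{N_a}}\ \pm\ \frac{z_{\alpha/2}+o(1)}{\sqrt{N_a}}.$$
This efficiency is not universal. The pivot sees the leading arm only through the running minimum of its index, so under the greedy rule the interval for that arm can be wide.

Theorem 4 gives lower bounds of the usual form for every arm and every monotone policy. For unit-variance Gaussian rewards, $\bar X_a-z_\alpha/\sqrt{N_a}$ has risk at most $\alpha$. For Bernoulli rewards, so does the Clopper–Pearson lower bound. For arbitrary rewards in $[0,1]$, so does
$$\inf\{\mu\le\bar X_a:\ N_a\,\mathrm{kl}(\bar X_a,\mu)\le\log(1/\alpha)\}.$$
This strengthens the negative bias found in [4], [5] into a statement about the whole upper tail.

### B. Transition Distributions

Any symbol can be listed first in the definition of the coins. By Theorem 2, the two-sided Clopper–Pearson interval for $P(y|w)$, computed as if the number of visits to $w$ were deterministic, is therefore valid for every source and every $n$.

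Chi-square calibration also becomes valid at finite $n$. Zubkov and Serov [23] proved that, for integers $0<k<N$,
$$B_{N,p}(k-1)\le\Phi\Big(\operatorname{sign}(k-Np)\sqrt{2N\,\mathrm{kl}(k/N,p)}\Big)\le B_{N,p}(k).$$
Let $S_i^*$ be the point of $[S_i-1,S_i+1]$ closest to $N_ip_i$. Apply this inequality with $k=S_i-1$ if $S_i-1>N_ip_i$, and with $k=S_i+1$ if $S_i+1<N_ip_i$. In the remaining case, $S_i^*=N_ip_i$. Theorem 2 then gives
$$2\sum_{i=1}^dN_i\,\mathrm{kl}\!\left(\frac{S_i^*}{N_i},p_i\right)\ \le\ \sum_{i=1}^d\Phi^{-1}(U_i)^2\ \sim\ \chi^2_d.$$
Thus, after a continuity correction of one count per parameter, Wilks' confidence region has at least its nominal coverage. This holds for every finite chain, every initial law and every sample size.

Similarly, let $Z_i=(S_i-N_ip_i)/\sqrt{N_ip_i(1-p_i)}$. The Berry–Esseen inequality and Theorem 2 give
$$|\Phi(Z_i)-U_i|\le\big(N_ip_i(1-p_i)\big)^{-1/2}.$$
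Along any sequence of sources with $d$ fixed, the $Z_i$ are therefore asymptotically independent standard normal variables as soon as each $N_ip_i(1-p_i)$ tends to infinity in probability. The visit frequencies need not converge.

Finally, (8) defines Kullback–Leibler regions that are valid at all times. A Markov chain of order $r$ on an alphabet $A$ is, for every $k\ge r$, a source with state space $A^k$. Let $L^{(k)}(t)$ be the corresponding statistic after $t$ transitions. A union bound over $k$ shows that, with probability at least $1-\alpha$,
$$\forall k\ge r,\ \forall t\ge3,\qquad L^{(k)}(t)\le(1+\epsilon)\Big(\log\log t+\log\frac1\alpha\Big)+C'_\epsilon|A|^{k+1}.$$
In comparison, the uniform law of the iterated logarithm of [12] is asymptotic, has order $|A|^k\log\log t$, and requires $k=O(\log t)$.
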